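\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\B{{\mathbb{B}}}
\def\EP{{\mathbb{E}}}
\def\PR{{\mathbb{P}}}
\def\one{{\mathbf{1}}}
\def\C{{\mathcal{C}}}
\def\Hyp{{\mathcal{H}}}
\def\NN{{\mathcal{N}}}
\def\AA{{\rm{AA}}}
\def\VC{{\rm{VC}}}
\def\Val{{\rm{Val}}}
\def\med{{\rm{med}}}
\def\tO{{\widetilde{O}}}

\begin{document}

\title{How Large Must a DNN Be to Achieve Optimal Adversarial Accuracy?\\
A Law of Robustness for $\ell_\infty$ Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Adversarial deep learning can be viewed as a Stackelberg game, whose equilibrium is the most robust DNN with a given structure.
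We ask how large the structure must be for this equilibrium to compete with all classifiers.
Precisely, on every set of at most $N$ samples in $[0,1]^n$, the equilibrium under $\ell_\infty$ attacks of radius $\varepsilon$ should be as accurate as the best classifier under attacks of radius $\sigma\varepsilon$, where $\sigma\ge1$ is fixed.
The known constructions use about $Nn$ parameters, the same order as in the Euclidean law of robustness.
We show that $\ell_\infty$ attacks obey a different law: up to logarithmic factors, the necessary and sufficient capacity is $N\cdot\min\{N,n\}^{\Theta(1/\sigma)}$.
There is a sharp threshold at $\sigma=3$.
For $\sigma<3$ and enough samples, VC dimension $\widetilde\Omega(Nn)$ is necessary.
For $\sigma\ge3$, $1$-Lipschitz ReLU networks with logarithmic depth and $\tO(N\sqrt n)$ nonzero parameters suffice.
The lower bounds hold for every hypothesis space and for mixed strategies: below them, there is a perfectly separated data set on which no mixed strategy has adversarial accuracy much above $1/2$.
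\end{abstract}

\section{Introduction}

Small perturbations of the input can change the output of a deep neural network (DNN)~\cite{S2013}.
The usual threat model bounds the perturbation in the $\ell_\infty$ norm, and the usual defence is adversarial training, which was observed to need larger networks than ordinary training~\cite{M2017}.

Gao, Liu, and Yu~\cite{GLY} described adversarial training as a Stackelberg game.
The Classifier first chooses a DNN with a given structure, and the Adversary then perturbs the samples.
If the payoff is the adversarial accuracy, an equilibrium is the best defence with that structure.
It may still be a poor defence, because the structure may be too small. This leads to two questions.

\medskip
{\bf Question $\mathbf{Q}_1$:} How large must the structure be for its equilibrium to compete with the best of all classifiers, on every set of $N$ samples of dimension $n$?

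\medskip
{\bf Question $\mathbf{Q}_2$:} Can mixed strategies make up for a structure that is too small?

\medskip
About $Nn$ parameters are enough~\cite{Li22,YGZ}, which is the cost of storing the whole data set.
For Euclidean attacks, the law of robustness of Bubeck and Sellke~\cite{BS} explains the factor $n$.
A model with polynomially bounded weights needs $\widetilde\Omega(Nn/\sigma^2)$ parameters to fit noisy labels on the sphere with Lipschitz constant $\sigma$.
Thus, giving up a constant factor of robustness saves only a constant factor of size.
We show that for $\ell_\infty$ attacks it saves a power of the dimension.

\subsection{Main contributions}

Call a hypothesis space {\em $(N,\sigma)$-optimal} if, on every set of at most $N$ samples and for every $\varepsilon$, its best adversarial accuracy at radius $\varepsilon$ is at least the best adversarial accuracy of any classifier at radius $\sigma\varepsilon$.
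The case $\sigma=1$ asks for the exact optimum.
Let $K(N,n,\sigma)$ be the least VC dimension of such a space, and put $\nu=\min\{N,n\}$.
The symbols $\tO,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(Nn)$ and factors depending on $\sigma$.

Our answer to $\mathbf{Q}_1$ is that, for every fixed $\sigma\ge1$,
\begin{equation}
\label{eq-law}
\Omega\big(N\nu^{1/(5\sigma)}\big)\ \le\ K(N,n,\sigma)\ \le\ \tO\big(N\nu^{3/\sigma}\big)
\end{equation}
(see Theorem \ref{th-law}). Table \ref{tab-1} gives the more precise bounds.
In particular, the factor $n$ is necessary for all $\sigma<3$ when $N$ is large, and it drops to at most $\sqrt n$ at $\sigma=3$.

\begin{table}[ht]
\centering
\caption{Bounds on $K(N,n,\sigma)/N$, up to logarithmic factors (Theorems \ref{th-up} and \ref{th-low}).}
\label{tab-1}
\vskip4pt
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & lower, all $N$ & lower, $N\ge n^{C\log\log n}$ & upper, all $N$\\
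\hline
$1\le\sigma<2$ & $\nu^{1-o(1)}$ & $n$ & $\nu$\\
$2\le\sigma<3$ & $\nu^{1/5}$ & $n$ & $\nu$\\
$2k-1\le\sigma<2k+1$ & $\nu^{1/(4k+1)}$ & $n^{1/(2k-1)}$ & $\nu^{1/k}$\\
\hline
\end{tabular}
\end{table}

The upper bounds are attained by $1$-Lipschitz ReLU networks, so their robustness is certified by their margins.
In general these networks share parameters.
For ordinary feed-forward networks of logarithmic depth, we show that $\tO(N\sqrt n)$ nonzero parameters suffice when $\sigma\ge3$, and that $\tO(N^{1+1/k})$ suffice when $\sigma\ge2k-1$ (see Theorem \ref{th-dnn}).
The last bound depends on the dimension only through logarithms.

Our answer to $\mathbf{Q}_2$ is that mixed strategies obey the same law.
Suppose the VC dimension is below one of our lower bounds.
Then there is a data set on which some classifier has adversarial accuracy $1$ at radius $\sigma\varepsilon$, while every mixed strategy has adversarial accuracy at most $1/2+\eta$ at radius $\varepsilon$ (see Theorem \ref{th-low}).
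Here $\eta>0$ is any fixed number, and nothing is assumed about the weights or the Lipschitz constant.

For $\sigma\ge3$ we determine the exponent in \eqref{eq-law} only up to an absolute constant factor. This factor is less than $2$ when $N$ is large.

\subsection{Related work}

An $(N,\sigma)$-optimal space is the same thing as a space that robustly memorizes every data set whose classes are more than $2\sigma\varepsilon$ apart.
For $\ell_\infty$ attacks, Li et al.~\cite{Li22} did this with $\tO(Nn)$ parameters for $\sigma>2$ and left open whether that is tight.
Yu, Gao, and Zhang~\cite{YGZ} used $O(Nn)$ parameters for every feasible radius.
Egosi, Yehudai, and Shamir~\cite{EYS} and Kim, Moon, and Yun~\cite{KMY} obtained smaller networks when the radius is polynomially small in $n$.
To our knowledge, no saving of a power of $n$ was known for fixed $\sigma$ and $N\ge n$.
The range $\sigma\ge3$ occurs in practice: the classes of the CIFAR-10 training set are $0.212$ apart~\cite{Yang20}, which exceeds $6\varepsilon$ for $\varepsilon=8/255$.

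Lower bounds of order $Nn$ on the VC dimension were given in~\cite{Gao19,Li22}.
They exhibit a shattered set inside the attack balls, which needs a radius close to half the separation~\cite{KMY}.
For $\sigma\ge2$ this method cannot give more than $N$ (Remark \ref{rem-shatter}).
One must then bound the VC dimension of every total extension of a partial concept class, a problem studied in~\cite{AHHM,BKT}.
Lower bounds on the width appear in~\cite{YGZ,EYS,KMY}.
They are compatible with our networks, which are wide and sparse.
The Euclidean law was conjectured for two-layer networks in~\cite{BLN} and proved for polynomially bounded weights in~\cite{BS}; see~\cite{Shmalo} for unbounded weights.
Mixed strategies in adversarial learning were studied in~\cite{Pinot,Meunier,GLY}.

The trade-off between the factor $2k-1$ and the size $N^{1+1/k}$ is familiar from graph spanners and distance oracles~\cite{ADDJS,TZ}, and a similar one holds for embeddings into $\ell_\infty$~\cite{Mat}.
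Those results concern a finite metric space, whereas a classifier must be defined on all of $\R^n$.
The closest such result for points outside the data is Indyk's $\ell_\infty$ nearest neighbor structure~\cite{Indyk}, whose approximation factor grows like $\log\log n$.
We borrow several tools: decision lists~\cite{Rivest}, correlated sampling~\cite{Broder,KT}, the correlation argument behind fingerprinting codes~\cite{Tardos,BUV}, and the graphs of Ruzsa and Szemer\'edi~\cite{RS} and of Fischer et al.~\cite{FLNRRS}.

\vskip10pt
Section \ref{sec-pre} fixes the notation.
Section \ref{sec-up} constructs the small robust classifiers, and Section \ref{sec-low} proves the lower bounds.
Section \ref{sec-law} combines the two and compares the games.
Section \ref{sec-conc} lists what remains open.

\section{Preliminaries}
\label{sec-pre}

\subsection{Adversarial accuracy and values of the games}

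Throughout, $N,n\ge2$, $\nu=\min\{N,n\}$, $\|\cdot\|$ is the $\ell_\infty$ norm, and $\B(x,\varepsilon)$ is the closed ball in $\R^n$.
Lipschitz constants refer to this norm. We write $z_+=\max\{z,0\}$.

A {\em data set} $T$ is a finite nonempty list of samples $(x_i,y_i)\in[0,1]^n\times\{-1,1\}$.
More labels are treated in Remark \ref{rem-multi}.
A {\em classifier} is a function $\C:\R^n\to\R$.
Its prediction $\widehat\C(x)$ is $1$ if $\C(x)>0$ and $-1$ otherwise.
Its {\em adversarial accuracy} $\AA_T(\C,\varepsilon)$ is the fraction of samples such that $\widehat\C=y_i$ on all of $\B(x_i,\varepsilon)$.
Let $\AA_T^*(\varepsilon)$ be the maximum of $\AA_T(\C,\varepsilon)$ over all classifiers.

A {\em hypothesis space} $\Hyp$ is a nonempty set of classifiers, and $\VC(\Hyp)$ is the VC dimension of $\{\widehat\C:\C\in\Hyp\}$.
We consider the games of~\cite{GLY} with the accuracy itself as the payoff, so no surrogate loss is involved. Put
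\begin{align*}
\Val_s(\Hyp,T,\varepsilon)&=\max_{\C\in\Hyp}\AA_T(\C,\varepsilon),\\
\Val_m(\Hyp,T,\varepsilon)&=\sup_{\pi}\ \frac1{|T|}\sum_i\ \inf_{x\in\B(x_i,\varepsilon)}\PR_{\C\sim\pi}\big(\widehat\C(x)=y_i\big).
\end{align*}
Here $\pi$ runs over the {\em mixed strategies}, that is, the distributions on $\Hyp$ for which these probabilities are defined.
The first number is the accuracy at a Stackelberg equilibrium with the Classifier as the leader.
The second is the accuracy that the Classifier can guarantee in the simultaneous game.
Clearly $\Val_s\le\Val_m$.

The space $\Hyp$ is {\em $(N,\sigma)$-optimal} if
\begin{equation}
\label{eq-opt}
\Val_s(\Hyp,T,\varepsilon)\ge\AA_T^*(\sigma\varepsilon)\qquad\hbox{whenever } |T|\le N \hbox{ and }\varepsilon>0.
\end{equation}

Call $T$ {\em $\Delta$-separated} if $\|x_i-x_j\|>\Delta$ whenever $y_i\ne y_j$.
Two closed balls of radius $\varepsilon$ are disjoint exactly when their centers are more than $2\varepsilon$ apart.
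Hence $|T|\cdot\AA_T^*(\varepsilon)$ is the largest size of a $2\varepsilon$-separated subset of $T$.

\begin{lemma}
\label{lm-margin}
Let $\sigma\ge2k-1$. Suppose that for every $a>0$ and every $(2k-1)a$-separated $T$ with $|T|\le N$, some $1$-Lipschitz $\C\in\Hyp$ satisfies $y_i\C(x_i)\ge a/2$ for all $i$.
Then $\Hyp$ is $(N,\sigma)$-optimal.
\end{lemma}
\begin{proof}
Given $T$ and $\varepsilon$, let $T'$ be a largest $2\sigma\varepsilon$-separated subset of $T$.
Since $T'$ is finite, it is $(2k-1)a$-separated for some $a>2\varepsilon$.
The corresponding $\C$ satisfies $y_i\C\ge a/2-\varepsilon>0$ on $\B(x_i,\varepsilon)$ for every sample of $T'$.
\end{proof}

\subsection{DNNs and min-max circuits}

A DNN of depth $D$ is a composition of $D$ affine maps, with the ReLU function $z\mapsto z_+$ applied coordinatewise between consecutive maps.
Let $\NN(S,D)$ be the set of DNNs from $\R^n$ to $\R$ with depth at most $D$ and at most $S$ nonzero weights and biases.

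A {\em min-max circuit} has the coordinates of $x$ and real constants as inputs.
A gate takes the maximum or the minimum of two values, changes a sign, or adds a constant.
Every such circuit computes a $1$-Lipschitz function.

\begin{lemma}
\label{lm-circuit}
A min-max circuit with $G\ge1$ gates and depth $D$ is computed by a DNN in $\NN(O(GD),O(D))$.
\end{lemma}
\begin{proof}
Store each used input and each computed value $z$ in two neurons $z_+$ and $(-z)_+$, and copy them to all later layers.
Since $\max\{u,v\}=u+(v-u)_+$ and $\min\{u,v\}=u-(u-v)_+$, one level of gates takes two layers.
Each layer has $O(G)$ neurons, each with $O(1)$ nonzero parameters.
\end{proof}

\begin{lemma}
\label{lm-vcdnn}
$\VC(\NN(S,D))=O(SD\log(S+n))$.
\end{lemma}
\begin{proof}
After deleting the hidden neurons without a nonzero outgoing weight, at most $S$ hidden neurons remain.
So there are $(S+n)^{O(S)}$ connection patterns.
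Each pattern has VC dimension $v=O(SD\log(S+1))$ by~\cite{BHLM}.
By Sauer's lemma, a union of $J$ classes of VC dimension at most $v$ has VC dimension $O(v+\log J)$.
\end{proof}

\subsection{Three classical results}

\noindent
{\bf (F1)} (Dudley; see~\cite[Section 8.3]{Vershynin}.)
There is an absolute constant $C_0$ such that, for all points $u_1,\ldots,u_J$ and independent uniform signs $s_j$,
$$\EP\,\sup_{\C\in\Hyp}\sum_{j=1}^J s_j\widehat\C(u_j)\le C_0\sqrt{J\cdot\VC(\Hyp)}.$$

\noindent
{\bf (F2)} (Erd\H os and Sachs~\cite{ES}.)
For $t,g\ge3$, there is a $t$-regular graph of girth at least $g$ with at most $4t^{g-2}$ vertices.
Its bipartite double cover is $t$-regular, has girth at least $g$, and has at most $8t^{g-2}$ vertices.

\medskip\noindent
{\bf (F3)} (Behrend~\cite{Behrend}.)
The set $\{1,\ldots,J\}$ has a subset of size $J\exp(-O(\sqrt{\log J}))$ in which $a+a'=2a''$ implies $a=a'=a''$.

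\section{Small hypothesis spaces with large adversarial accuracy}
\label{sec-up}

In this section, $k\ge1$ is an integer, $a>0$, and $T$ is a $(2k-1)a$-separated data set with $|T|\le N$.
We delete repetitions and identify a sample with its point.
We say that coordinate $l$ {\em splits} two points $p,q$ if $|p_l-q_l|>a$.

We first remove the points that a few coordinates split from the other class.
A random walk on the remaining points spreads quickly, although each coordinate moves slowly.
This lets us recover all the remaining points approximately from a small sample.

\subsection{Removing points with short certificates}

\begin{lemma}
\label{lm-list}
Number the points of $T$ as $x_1,x_2,\ldots$. Let $g_i$ be $1$-Lipschitz functions such that
\begin{equation}
\label{eq-gate}
g_i(x_i)\ge a/2,\qquad g_i(x_j)\le-a/2\quad\hbox{if } j>i\hbox{ and }y_j\ne y_i.
\end{equation}
Then the function
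\begin{equation}
\label{eq-list}
\C=\max\Big\{-\frac a2,\ \max_{i:\,y_i=1}\ \min\big\{g_i,\ \min_{j<i:\,y_j=-1}(-g_j)\big\}\Big\},
\end{equation}
with empty maxima and minima omitted, is $1$-Lipschitz and satisfies $y_i\C(x_i)\ge a/2$ for all $i$.
\end{lemma}
\begin{proof}
Maxima and minima preserve the Lipschitz constant.
If $y_i=1$, the $i$-th term is at least $a/2$ at $x_i$.
Now let $y_j=-1$.
At $x_j$, a term with $i<j$ is at most $g_i(x_j)\le-a/2$, and a term with $i>j$ is at most $-g_j(x_j)\le-a/2$.
\end{proof}

\begin{lemma}
\label{lm-peel}
Let $t\ge1$ and $s=\min\{n,\lceil t\ln N\rceil\}$.
The points of $T$ can be numbered so that a final segment $R$, possibly empty, has the following properties.

(1) Each $p\notin R$ has a set $S_p$ of at most $s$ coordinates such that every later point with the other label is split from $p$ by a coordinate in $S_p$.

(2) Each $p\in R$ has a nonempty set $Q_p\subset R$ of points with the other label such that every coordinate splits $p$ from fewer than $|Q_p|/t$ points of $Q_p$.
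\end{lemma}
\begin{proof}
Start with $R=T$.
As long as some $p\in R$ can be split by at most $s$ coordinates from all points of $R$ with the other label, remove $p$ and give it the next number.
This gives (1).

Let $p$ belong to the final $R$, and let $Q$ consist of the points of $R$ with the other label.
While $Q\ne\emptyset$ and some coordinate splits $p$ from at least $|Q|/t$ points of $Q$, delete these points from $Q$.
No coordinate is used twice, and after $j$ steps $|Q|<Ne^{-j/t}$.
So the process stops within $s$ steps.
The final $Q$ is not empty, since $p$ was not removed. Take it as $Q_p$.
\end{proof}

We call $R$ the {\em core}. For $p\notin R$, the function
\begin{equation}
\label{eq-sparse}
g_p(x)=\frac a2-\max_{l\in S_p}|x_l-p_l|
\end{equation}
satisfies \eqref{eq-gate}. If $S_p=\emptyset$, the maximum is read as $0$.

\subsection{A random walk on the core}

Suppose that $R\ne\emptyset$.
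For $p\in R$, let $X_0=p$ and, given the past, let $X_{j+1}$ be uniform in $Q_{X_j}$.
Denote the distribution of $X_j$ by $\mu_p^j$.

\begin{lemma}
\label{lm-walk}
Let $t=16k^2\tau$ with $\tau\ge1$. For $p\in R$ and $0\le j\le k$:

(1) $\mu_p^j\{c:|c_l-p_l|>ja\}\le j/t$ for every coordinate $l$;

(2) $\mu_p^j\{c:\mu_p^j(c)\le\tau^{-j}\}\ge7/8$.

\noindent
Consequently, the core is empty if $\tau^k\ge2N$.
\end{lemma}
\begin{proof}
At each step, coordinate $l$ moves by more than $a$ with probability less than $1/t$. This proves (1).

Part (2) is trivial for $j=0$. For $0\le i<j$, put
$$Y_i=\frac{\mu_{X_i}^{j-i}(X_j)}{\mu_{X_{i+1}}^{j-i-1}(X_j)}.$$
The denominators are almost surely positive, and $\prod_{i<j}Y_i=\mu_p^j(X_j)$.

Fix $i$, let $h=j-i$, and condition on $X_i=u$ and $X_{i+1}=v$.
Then $X_j$ has distribution $\mu_v^{h-1}$.
The labels of $u$ and $v$ differ, so some coordinate $l$ satisfies $|u_l-v_l|>(2k-1)a\ge(2h-1)a$. Let
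$$A=\{c\in R:|c_l-v_l|\le(h-1)a\}.$$
Every $c\in A$ has $|c_l-u_l|>ha$. By (1),
$$\mu_v^{h-1}(R\setminus A)\le\frac kt\le\frac1{16k},\qquad
\EP\big[Y_i\one_A(X_j)\mid X_i=u,X_{i+1}=v\big]\le\mu_u^h(A)\le\frac kt=\frac1{16k\tau}.$$
Markov's inequality gives $\PR(Y_i>1/\tau)\le1/(8k)$.
A union bound over $i$ proves (2).

Finally, (2) with $j=k$ gives $N\tau^{-k}\ge7/8$, which is impossible if $\tau^k\ge2N$.
\end{proof}

The next lemma is a form of correlated sampling~\cite{Broder,KT}.

\begin{lemma}
\label{lm-share}
For each $p\in R$, let $\mu_p$ be a distribution on $R$ with all atoms at most $\beta$.
There are jointly distributed random points $c(p)\sim\mu_p$ such that the expected number of distinct points among them is at most $N\beta\ln N+1$.
\end{lemma}
\begin{proof}
Take independent standard exponential variables $\xi_c$ for $c\in R$.
Let $c(p)$ minimize $\xi_c/\mu_p(c)$ over the support of $\mu_p$.
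Then $c(p)\sim\mu_p$, and the minimum is standard exponential.
The expected number of $p$ whose minimum exceeds $\ln N$ is at most $1$.
For every other $p$ we have $\xi_{c(p)}\le\beta\ln N$.
The expected number of $c$ with $\xi_c\le\beta\ln N$ is at most $N\beta\ln N$.
\end{proof}

Let $r$ be the least odd integer with $r\ge3\ln(4Nn)$, and let $\med$ denote the coordinatewise median.

\begin{lemma}
\label{lm-median}
Let $t=16k^2\tau$ with $\tau\ge1$, and let $\beta=\frac87\tau^{-(k-1)}$.
There is a set $Z\subset R$ with $|Z|\le2r(N\beta\ln N+1)$ such that each $p\in R$ has $c^1,\ldots,c^r\in Z$ with
$$\|p-\med(c^1,\ldots,c^r)\|\le(k-1)a.$$
\end{lemma}
\begin{proof}
Let $\mu_p$ be $\mu_p^{k-1}$ conditioned on the set in Lemma \ref{lm-walk}(2).
Its atoms are at most $\beta$.
Call $c$ {\em bad for $(p,l)$} if $|c_l-p_l|>(k-1)a$.
By Lemma \ref{lm-walk}(1), the bad points have $\mu_p$-measure at most $\frac87\cdot\frac kt\le\frac1{14}$.

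Apply Lemma \ref{lm-share} independently $r$ times, and let $Z$ be the set of all points drawn.
By Markov's inequality, the bound on $|Z|$ fails with probability at most $1/2$.
By Hoeffding's inequality, a majority of the $r$ points drawn for $p$ is bad for $(p,l)$ with probability at most $e^{-r/3}\le1/(4Nn)$.
So with positive probability the bound on $|Z|$ holds and no pair $(p,l)$ has a bad majority.
In that case every median is within $(k-1)a$ of the corresponding $p_l$.
\end{proof}

\subsection{The upper bounds}

\begin{theorem}
\label{th-up}
Let $\sigma\ge2k-1$. There is an $(N,\sigma)$-optimal space $\Hyp_k$ of $1$-Lipschitz DNNs of depth $O(\log(Nn))$ such that
$$\VC(\Hyp_k)=O\big(k^2N\nu^{1/k}\log^3(Nn)\big).$$
A member of $\Hyp_k$ is specified by $O(k^2N\nu^{1/k}\log^2(Nn))$ real numbers and indices.
\end{theorem}
\begin{proof}
Take $\tau=(2\nu)^{1/k}$ and $t=16k^2\tau$, and let $s,r,\beta$ be as above.
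Put $J=0$ if $N\le n$, and $J=\min\{N,\lceil2r(N\beta\ln N+1)\rceil\}$ otherwise.
In the second case $\beta n=O(n^{1/k})$. So in both cases
$$P:=Ns+Jn+Nr=O\big(k^2N\nu^{1/k}\log^2(Nn)\big).$$

Define $\Hyp_k$ as the set of functions \eqref{eq-list} with at most $N$ functions $g_i$, specified as follows.
Choose $a>0$, the signs $y_i$, and one table of $J$ vectors in $\R^n$.
Each $g_i$ either has the form \eqref{eq-sparse}, with at most $s$ coordinates and arbitrary values $p_l$, or has the form
\begin{equation}
\label{eq-dense}
g(x)=\Big(k-\frac12\Big)a-\|x-\med(c^1,\ldots,c^r)\|,
\end{equation}
with $c^1,\ldots,c^r$ taken from the table.
These are $O(P)$ numbers and indices.
Each member is a min-max circuit of depth $O(\log(Nn))$, and hence a DNN of such depth.

Let $T$ be $(2k-1)a$-separated. Use \eqref{eq-sparse} outside the core.
If $N\le n$, the core is empty by Lemma \ref{lm-walk}.
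Otherwise put the set $Z$ of Lemma \ref{lm-median} into the table, and use \eqref{eq-dense} for each $p\in R$.
Then $g(p)\ge a/2$.
A point $q$ with the other label is more than $(2k-1)a-(k-1)a=ka$ from the median, so $g(q)\le-a/2$.
By Lemmas \ref{lm-list} and \ref{lm-margin}, $\Hyp_k$ is $(N,\sigma)$-optimal.

It remains to bound the VC dimension.
There are $\exp(O(P\log(Nn)))$ choices of the discrete data. Fix one of them.
The sign of $\C(x)$ is determined by the signs of the $g_i(x)$, where signs take values in $\{-,0,+\}$.
These in turn are determined by comparing coordinates of $x$ with at most $2P$ thresholds, namely the numbers $p_l\pm a/2$ and the numbers $c_l\pm(k-\frac12)a$ for $c$ in the table.
Each threshold is compared with one fixed coordinate, so it has at most $2u+1$ possible outcomes on $u$ given points.
If these points are shattered, then
$$2^u\le\exp(O(P\log(Nn)))\,(2u+1)^{2P}.$$
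Since $\log P=O(\log(Nn))$, this gives $u=O(P\log(Nn))$.
\end{proof}

The functions \eqref{eq-dense} share their parameters through the table, and a DNN in $\Hyp_k$ may still have about $Nn$ connections.
The next theorem counts every nonzero parameter.

\begin{theorem}
\label{th-dnn}
For some $D=O(\log(Nn))$, the $1$-Lipschitz members of $\NN(S,D)$ form an $(N,\sigma)$-optimal space in each of the following cases:

(1) $\sigma\ge1$ and $S=O(Nn\log^2(Nn))$;

(2) $\sigma\ge3$ and $S=O(N\sqrt n\log^3(Nn))$;

(3) $\sigma\ge2k-1$ and $S=O(k^2N^{1+1/k}\log^2(Nn))$.
\end{theorem}
\begin{proof}
A balanced binary tree of maximum gates over $u$ values has $O(u)$ gates.
Given this tree, the maximum over any interval of indices costs $O(\log u)$ more gates. The same holds for minima.
Hence \eqref{eq-list} is computed from the $g_i$ with $O(N\log N)$ gates and depth $O(\log N)$.
By Lemmas \ref{lm-margin}, \ref{lm-circuit}, and \ref{lm-list}, it suffices to compute functions satisfying \eqref{eq-gate} by a small circuit of depth $O(\log(Nn))$.

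For (1), take $g_p(x)=a/2-\|x-p\|$.

For (3), take $t=16k^2(2N)^{1/k}$.
The core is empty by Lemma \ref{lm-walk}, and the functions \eqref{eq-sparse} need $O(Nt\log N)$ gates in total.

For (2), let $T$ be $3a$-separated and take $t=4\sqrt n$.
The points outside the core need $O(N\sqrt n\log N)$ gates.
Let $p\in R$. Every point of $Q_p$ is split from $p$ by some coordinate, so $N\ge|Q_p|>t$.
On average, a point of $Q_p$ is split from $p$ by fewer than $n/t=\sqrt n/4$ coordinates.
Thus at least three quarters of the points of $Q_p$ are split from $p$ by at most $\sqrt n$ coordinates.
Let $\mu_p$ be uniform on these points.
Its atoms are at most $4/(3t)$, and a fixed coordinate splits $p$ from $c\sim\mu_p$ with probability at most $4/(3t)\le1/3$.

Apply Lemma \ref{lm-share} independently $r$ times.
As in Lemma \ref{lm-median}, there is an outcome $c^1(p),\ldots,c^r(p)$, $p\in R$, with two properties:
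\begin{itemize}
\item only $O(rN\log N/\sqrt n)$ distinct points are drawn;
\item for all $p$ and $l$, there is a $j$ such that $l$ does not split $p$ and $c^j(p)$.
\end{itemize}
Let $L_j(p)$ be the set of coordinates that do not split $p$ and $c^j(p)$, and put
$$g_p(x)=\frac{3a}2-\max_{j\le r}\ \max_{l\in L_j(p)}|x_l-c^j(p)_l|.$$
Then $g_p(p)\ge a/2$.
If $q$ has the other label, choose $l$ with $|p_l-q_l|>3a$, and then $j$ with $l\in L_j(p)$.
We get $|q_l-c^j(p)_l|>2a$, so $g_p(q)\le-a/2$.

For each distinct point $c$ drawn, build one tree over the $n$ values $|x_l-c_l|$.
These trees have $O(rN\sqrt n\log N)$ gates in total.
Each $L_j(p)$ is a union of at most $\sqrt n+1$ intervals, so each $g_p$ needs $O(r\sqrt n\log n)$ more gates.
The whole circuit has $O(N\sqrt n\log^2(Nn))$ gates and depth $O(\log(Nn))$.
\end{proof}

\begin{remark}
\label{rem-multi}
For $m$ labels, apply the construction to each of the $\lceil\log_2m\rceil$ bits of the label, obtaining functions $\C^{(b)}$.
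Let the logit of label $y$ be $\min_b(\pm\C^{(b)})$, with the signs given by the bits of $y$.
At each sample of a separated data set, the correct logit is at least $a/2$ and all others are at most $-a/2$.
So the upper bounds on the size extend to $m\le N$ labels at the cost of a factor $O(\log m)$.
\end{remark}

\section{Lower bounds for pure and mixed strategies}
\label{sec-low}

We build data sets from a bipartite graph.
The vertices become samples, and each edge carries one real parameter.
As this parameter goes from $0$ to $1$, a certain point leaves the attack ball of one endpoint and enters that of the other.
We show that a robust classifier must then be correlated with the parameters of the edges, so its capacity must be proportional to their number.

\subsection{Data sets from colored graphs}

Let $G=(V,E)$ be a finite bipartite graph with sides $V^+$ and $V^-$.
An edge $e$ has endpoints $e^+\in V^+$ and $e^-\in V^-$.
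Let $d$ be the distance in $G$.
Given a coloring of the edges, let $d_c$ be the distance after deleting the edges of color $c$.
Distances may be infinite.

For $\kappa>0$, the coloring is {\em $\kappa$-spread} if all edges $e,f$ of the same color $c$ satisfy

\medskip
(S1) $d_c(e^+,f^-)\ge4\kappa+1$, also when $e=f$;

(S2) $d_c(e^+,f^+)\ge2\kappa$ and $d_c(e^-,f^-)\ge2\kappa$ when $e\ne f$.

\medskip\noindent
A {\em $\kappa$-cover} is a family of subsets of $V^+$ with the following property.
Whenever $p\in V^+$, $q\in V^-$, and $d(p,q)\ge2\kappa+1$, some member $A$ satisfies $p\in A$ and $d(q,A)\ge2\kappa+1$.
The singletons always form a $\kappa$-cover.

For $\omega\in[0,1]^E$, let $\omega^{e\to b}$ be $\omega$ with its entry at $e$ replaced by $b$.

\begin{lemma}
\label{lm-embed}
Suppose $G$ has a $\kappa$-spread coloring with $n_1$ colors and a $\kappa$-cover with $n_2$ members.
Then there are maps $x_v:[0,1]^E\to\R^{n_1+n_2}$, $v\in V$, such that for all $\omega,\omega'$:

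(1) $\|x_v(\omega)-x_v(\omega')\|\le2\kappa\|\omega-\omega'\|$ for all $v\in V$;

(2) $\|x_{e^+}(\omega^{e\to1})-x_{e^-}(\omega^{e\to0})\|\le1$ for all $e\in E$;

(3) $\|x_p(\omega)-x_q(\omega)\|\ge2\kappa+1$ for all $p\in V^+$ and $q\in V^-$.
\end{lemma}
\begin{proof}
Each member $A$ of the cover gives the coordinate $\min\{d(v,A),2\kappa+1\}$.
For a color $c$, let $E_c$ be its set of edges and $P_c=\{e^+:e\in E_c\}$. The color gives the coordinate
\begin{align*}
x_{v,c}(\omega)&=b_c(v)+\sum_{e\in E_c}(2\omega_e-1)\Big[(\kappa-d_c(v,e^+))_++(\kappa-d_c(v,e^-))_+\Big],\\
b_c(v)&=\min\big\{(d_c(v,P_c)-\kappa)_+,\ 2\kappa+1\big\}.
\end{align*}

Regard the edges of $G-E_c$ as segments of length $1$, and extend these formulas to their points.
By (S1) and (S2), the open $d_c$-balls of radius $\kappa$ around the endpoints of the edges in $E_c$ are pairwise disjoint.
So at each point at most one of the terms $(\kappa-d_c(\cdot,e^\pm))_+$ is nonzero, which proves (1).

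The function $b_c$ equals $0$ on the ball around $e^+$.
By (S1), it equals $2\kappa+1$ on the ball around $e^-$.
Outside the balls the sum vanishes.
Hence, along each edge of $G-E_c$, the coordinate of color $c$ is continuous and piecewise linear with slopes in $[-1,1]$.

To prove (2), let $e$ have color $c$.
Every coordinate other than that of color $c$ is independent of $\omega_e$ and changes by at most $1$ along $e$.
For the remaining coordinate, $x_{e^+,c}(\omega^{e\to1})=\kappa$ and $x_{e^-,c}(\omega^{e\to0})=\kappa+1$.

If $d(p,q)\ge2\kappa+1$, then (3) follows from the cover.
Otherwise $d(p,q)=2j+1$ with $j<\kappa$.
Let $e$ be the middle edge of a shortest path from $p$ to $q$, and let $c$ be its color.
Neither half of the path has an edge of color $c$.
Indeed, the one nearest to $e$ would have an endpoint within $d_c$-distance $j-1$ of an endpoint of $e$, contrary to (S1) or (S2).
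So one end of the path is at $d_c$-distance exactly $j$ from $e^+$, and the other is at $d_c$-distance exactly $j$ from $e^-$.
Their coordinates of color $c$ are $(2\omega_e-1)(\kappa-j)$ and $2\kappa+1+(2\omega_e-1)(\kappa-j)$. This proves (3).
\end{proof}

\subsection{Robustness forces correlation with the parameters}

Call $G$ {\em $\tau$-balanced} if $\frac1{|V|}\sum_v(\deg v-\tau)^2\le\tau$.
A $\tau$-regular graph is $\tau$-balanced.

\begin{prop}
\label{pr-corr}
Let $1\le\sigma<2\kappa+1$ and $0<\eta<1/2$. There is a $c_0=c_0(\kappa,\sigma,\eta)>0$ with the following property.
Let $G$ be as in Lemma \ref{lm-embed} and $\tau$-balanced, with $\tau\ge1/c_0$.
Let $n\ge n_1+n_2+1$, $N\ge|V|$, and $\VC(\Hyp)\le c_0N\tau$.
Then there are $T$ and $\varepsilon$ such that
$$|T|\le N,\qquad\AA_T^*(\sigma\varepsilon)=1,\qquad\Val_m(\Hyp,T,\varepsilon)\le\frac12+\eta.$$
\end{prop}
\begin{proof}
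Take $\lfloor N/|V|\rfloor$ disjoint copies of $G$, each with its own parameters and its own maps from Lemma \ref{lm-embed}.
Add one coordinate, equal to $(2\kappa+1)j$ on the $j$-th copy, and set all unused coordinates to $0$.
From now on $(V,E)$ denotes the union of the copies.
It is $\tau$-balanced, it satisfies (1)--(3) of Lemma \ref{lm-embed}, and $N/2\le|V|\le N$.
One translation and scaling moves all the points $x_v(\omega)$ into $[0,1]^n$.
Such a map preserves VC dimensions, so we work before applying it.

Choose $\varepsilon$ and a positive integer $L$, depending only on $\kappa$ and $\sigma$, such that
$$\frac12+\frac\kappa L\le\varepsilon<\frac{2\kappa+1}{2\sigma}.$$
Let $T_\omega$ consist of the points $x_v(\omega)$, with label $y_v=\pm1$ for $v\in V^\pm$.
By Lemma \ref{lm-embed}(3), $\AA^*_{T_\omega}(\sigma\varepsilon)=1$.

Suppose that $\Val_m(\Hyp,T_\omega,\varepsilon)>1/2+\eta$ for every $\omega\in\{0,\frac1L,\ldots,1\}^E$.
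Choose a mixed strategy $\pi_\omega$ witnessing this, and put
$$h_\omega(x)=\EP_{\C\sim\pi_\omega}\widehat\C(x),\qquad
\alpha_v(\omega)=\inf_{x\in\B(x_v(\omega),\varepsilon)}y_vh_\omega(x).$$
Then $|\alpha_v(\omega)|\le1$ and $\sum_v\alpha_v(\omega)\ge2\eta|V|$.

\medskip
{\em Random parameters and test points.}
Let $z$ be uniform in $\{\frac1{2L},\frac3{2L},\ldots,\frac{2L-1}{2L}\}^E$.
Let $s$ be uniform in $\{-1,1\}^E$ and independent of $z$, and put $\omega=z+s/(2L)$.
For $e\in E$, define
$$u_e=\frac12\big(x_{e^+}(z^{e\to1})+x_{e^-}(z^{e\to0})\big).$$
This point depends neither on $s$ nor on $z_e$.
If $\omega_e=1$, then $\|\omega-z^{e\to1}\|\le1/(2L)$, and Lemma \ref{lm-embed}(1),(2) give
$$\|u_e-x_{e^+}(\omega)\|\le\frac12+\frac\kappa L\le\varepsilon.$$
In the same way, $\|u_e-x_{e^-}(\omega)\|\le\varepsilon$ if $\omega_e=0$.

\medskip
{\em The correlation is large.}
Fix $e$ and condition on all $(z_f,s_f)$ with $f\ne e$.
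Then $h_\omega(u_e)=F(\omega_e)$ for a fixed function $F$, and the conditional expectation of $s_eF(\omega_e)$ is
$$\frac1{2L}\sum_{i=1}^L\Big(F\Big(\frac iL\Big)-F\Big(\frac{i-1}L\Big)\Big)=\frac{F(1)-F(0)}{2L}.$$
Each of the events $\omega_e=1$ and $\omega_e=0$ has probability $1/(2L)$. Therefore
\begin{equation}
\label{eq-edge}
\EP\big[s_eh_\omega(u_e)\big]
=\EP\big[(\one_{\omega_e=1}-\one_{\omega_e=0})h_\omega(u_e)\big]
\ge\EP\big[\one_{\omega_e=1}\,\alpha_{e^+}(\omega)+\one_{\omega_e=0}\,\alpha_{e^-}(\omega)\big].
\end{equation}

For $v\in V^+$, let $D_v$ count the edges $e$ at $v$ with $\omega_e=1$.
For $v\in V^-$, let it count those with $\omega_e=0$.
So $D_v$ is binomial with parameters $\deg v$ and $1/(2L)$.
Put $\lambda=\tau/(2L)$, and assume that $\tau\ge6L/\eta^2$.
The average degree is at most $\tau+\sqrt\tau\le2\tau$, so
$$\frac1{|V|}\sum_v\EP(D_v-\lambda)^2\le\frac{2\tau}{2L}+\frac{\tau}{(2L)^2}\le3\lambda\le(\eta\lambda)^2.$$
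Summing \eqref{eq-edge} over the edges and using the Cauchy--Schwarz inequality, we get
\begin{equation}
\label{eq-large}
\EP\sum_es_eh_\omega(u_e)\ge\EP\sum_vD_v\alpha_v(\omega)
\ge2\eta\lambda|V|-\sum_v\EP|D_v-\lambda|\ge\eta\lambda|V|.
\end{equation}

{\em The correlation is small.}
Given $z$, the points $u_e$ are fixed and the $s_e$ are independent uniform signs.
Since $h_\omega$ is an average of predictions and $|E|\le\tau|V|$, (F1) gives
\begin{equation}
\label{eq-small}
\EP\sum_es_eh_\omega(u_e)\le\EP\sup_{\C\in\Hyp}\sum_es_e\widehat\C(u_e)\le C_0\sqrt{\tau|V|\cdot\VC(\Hyp)}.
\end{equation}

By \eqref{eq-large} and \eqref{eq-small}, $\VC(\Hyp)\ge\eta^2\tau N/(8C_0^2L^2)$.
This is a contradiction if $c_0<\min\{\eta^2/(8C_0^2L^2),\ \eta^2/(6L)\}$.
\end{proof}

\subsection{Graphs with large degree and few colors}

The next lemma adapts the construction with nearly orthogonal vectors from~\cite{FLNRRS}.

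\begin{lemma}
\label{lm-lift}
Fix an integer $k\ge1$. For all large $t$, there is a $\tau$-balanced bipartite graph with $\tau\ge t/8$ and $t^{O(\log\log t)}$ vertices.
It has a $k$-spread coloring with at most $4t^{2k-1}$ colors and a $k$-cover with $O(t^{2k-1}\log t\log\log t)$ members.
The constants depend on $k$.
\end{lemma}
\begin{proof}
If $k\ge2$, let $G_0$ be the $t$-regular bipartite graph from (F2) with $g=2k$.
If $k=1$, let $G_0$ consist of two vertices joined by $t$ parallel edges.
The edges of $G_0$ will be the colors. Their number $n_1$ is at most $4t^{2k-1}$.

Let $h=\lceil4(8k+2)^2\ln(2n_1)\rceil$.
By Hoeffding's inequality and a union bound, there are vectors $w_c\in\{-1,1\}^h$, one for each color, such that
$$|\langle w_c,w_{c'}\rangle|\le\frac h{8k+2}\qquad(c\ne c').$$
Choose a prime $M$ with $2h<M<4h$, and let $I=\{0,\ldots,\lfloor h/2\rfloor\}\subset\Z_M$.
The vertices of $G$ are the pairs $(b,z)$, where $b$ is a vertex of $G_0$ and $z\in\Z_M^h$.
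So $|V|=t^{O(\log\log t)}$.
For each edge $c$ of $G_0$ and each $z$ with $\langle w_c,z\rangle\in I$, join $(c^+,z)$ to $(c^-,z+w_c)$ by an edge of color $c$.

{\em Condition (S1).}
The quantity $\langle w_c,z\rangle$ lies in $I$ at the positive endpoints of color $c$, and in $I+h$ at the negative endpoints.
These two sets are at circular distance at least $h/2$ in $\Z_M$.
An edge of another color changes this quantity by at most $h/(8k+2)$.
So a path between them in $G-E_c$ has at least $4k+1$ edges.

{\em Condition (S2).}
Distinct edges of one color have distinct positive endpoints lying over the same vertex of $G_0$, and likewise for the negative endpoints.
For $k=1$, distinct vertices on one side are at distance at least $2$.
For $k\ge2$, note that the edges at a vertex of $G$ have distinct colors.
So a path between two such endpoints projects to a nontrivial closed walk in $G_0$ without backtracking.
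This walk contains a cycle and has length at least $2k$.

{\em Degrees.}
Any two of the vectors $w_c$ are linearly independent modulo $M$, because they are sign vectors and $w_c\ne\pm w_{c'}$.
For fixed $b$ and uniform $z$, the degree of $(b,z)$ is therefore a sum of $t$ pairwise independent indicators of mean $|I|/M\ge1/8$.
Its mean is $\tau=t|I|/M$, and its variance is at most $\tau$.

{\em The cover.}
All degrees are at most $t$.
So at most $2t^{2k-1}$ vertices of $V^+$ are at distance less than $2k+1$ from a given $q\in V^-$.
Put each vertex of $V^+$ into a set $A$ independently with probability $\delta=1/(4t^{2k-1})$.
If $d(p,q)\ge2k+1$, then with probability at least $\delta/2$ we have both $p\in A$ and $d(q,A)\ge2k+1$.
By a union bound over the pairs, $\lceil(4/\delta)\ln|V|\rceil$ independent sets form a $k$-cover with positive probability.
\end{proof}

\begin{theorem}
\label{th-low}
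Let $\sigma\ge1$ and $0<\eta<1/2$, and let $k$ be the integer with $2k-1\le\sigma<2k+1$.
There are constants $c,C>0$, depending only on $\sigma$ and $\eta$, with the following property.
Let $\nu\ge C$, and let $\Hyp$ be a hypothesis space satisfying one of these conditions:

(1) $\VC(\Hyp)\le cN\nu^{1/(4k+1)}$;

(2) $N\ge n^{C\log\log n}$ and $\VC(\Hyp)\le cN(n/\log^2n)^{1/(2k-1)}$;

(3) $\sigma<2$ and $\VC(\Hyp)\le N\nu\exp(-C\sqrt{\log\nu})$.

\noindent
Then there are a data set $T$ with $|T|\le N$ and a radius $\varepsilon$ such that
$$\AA_T^*(\sigma\varepsilon)=1\qquad\hbox{and}\qquad\Val_s(\Hyp,T,\varepsilon)\le\Val_m(\Hyp,T,\varepsilon)\le\frac12+\eta.$$
\end{theorem}
\begin{proof}
In each case we give a graph to which Proposition \ref{pr-corr} applies.

(1) Let $\kappa=k$ and $t=\lfloor(\nu/9)^{1/(4k+1)}\rfloor$.
By (F2), there is a $t$-regular bipartite graph of girth at least $4k+2$ with $|V|\le8t^{4k}\le N$.
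Give every edge its own color.
Then (S1) follows from the girth, and (S2) is vacuous.
With the singletons as the cover, $n_1+n_2+1\le9t^{4k+1}\le n$.

(2) Let $\kappa=k$, and use Lemma \ref{lm-lift} with $t=\lfloor(n/\log^2n)^{1/(2k-1)}\rfloor$.
For large $C$, we have $n_1+n_2+1\le n$ and $|V|\le N$.

(3) Let $\kappa=1/2$. We use the graph of~\cite{RS}.
Let $M$ be the largest odd integer with $2M+1\le\nu$, and let $B\subset\{1,\ldots,(M-1)/2\}$ be the set from (F3).
Take two copies of $\Z_M$ as $V^+$ and $V^-$.
For $j\in\Z_M$ and $b\in B$, join $j-b\in V^+$ to $j+b\in V^-$ by an edge of color $j$.
This graph is regular of degree $|B|=\nu\exp(-O(\sqrt{\log\nu}))$.
Each color class is a matching, which gives (S2).

Suppose an edge joins $j-b\in V^+$ to $j+b'\in V^-$, where $b,b'\in B$.
Then $b+b'\equiv2b''\pmod M$ for some $b''\in B$.
Both sides are less than $M$, so $b=b'=b''$ and the edge has color $j$.
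Distances between the two sides are odd, so (S1) follows.
With the singletons as the cover, $n_1+n_2+1=2M+1\le n$ and $|V|=2M\le N$.
\end{proof}

\begin{remark}
\label{rem-shatter}
For $\sigma\ge2$, Theorem \ref{th-low} cannot be proved by shattering a fixed set with labels forced by robustness.
Fix $\varepsilon$. If $N$ attack balls cover more than $N$ points, then two of these points are within $2\varepsilon$ of each other.
In a $2\sigma\varepsilon$-separated data set, points of differently labeled balls are more than $2\sigma\varepsilon-2\varepsilon\ge2\varepsilon$ apart.
So no such data set forces different labels on those two points.
\end{remark}

\section{The law of robustness and a comparison of the games}
\label{sec-law}

Recall that $K(N,n,\sigma)$ is the least VC dimension of an $(N,\sigma)$-optimal space.
Fix a depth bound $D$ that is at least the one in Theorem \ref{th-dnn} and at most a fixed power of $\log(Nn)$.
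Let $S(N,n,\sigma)$ be the least $S$ for which $\NN(S,D)$ is $(N,\sigma)$-optimal.

\begin{theorem}
\label{th-law}
Fix $\sigma\ge1$, and let $\nu$ be large enough.

(1) We have
\begin{align*}
\Omega(N\nu^{1/(5\sigma)})&\le K(N,n,\sigma)\le\tO(N\nu^{3/\sigma}),\\
\widetilde\Omega(N\nu^{1/(5\sigma)})&\le S(N,n,\sigma)\le\tO(N^{1+3/\sigma}).
\end{align*}

(2) If $\sigma<3$ and $N\ge n^{C\log\log n}$, then both $K(N,n,\sigma)$ and $S(N,n,\sigma)$ are $\widetilde\Theta(Nn)$.

(3) If $\sigma\ge3$, then both are $\tO(N\sqrt n)$.

\noindent
All these statements remain true if $\Val_s$ is replaced by $\Val_m$ in \eqref{eq-opt}.
\end{theorem}
\begin{proof}
If $2k-1\le\sigma<2k+1$, then $\sigma<3k$ and $4k+1\le5\sigma$.
The upper bounds follow from Theorems \ref{th-up} and \ref{th-dnn}.
The lower bounds on $K$ follow from Theorem \ref{th-low} with $\eta=1/4$, and Lemma \ref{lm-vcdnn} transfers them to $S$.
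The last statement holds because the upper bounds were proved for $\Val_s$, the lower bounds for $\Val_m$, and $\Val_s\le\Val_m$.
\end{proof}

Parts (2) and (3) show that the threshold at $\sigma=3$ is sharp throughout the range $n^{C\log\log n}\le N\le\exp(n^{o(1)})$.

\begin{remark}
In~\cite{GLY}, the Stackelberg game and the simultaneous game are compared with a third game, in which the Adversary moves first.
Strict inequalities between the three values are illustrated there by a $2\times2$ matrix game.
Theorem \ref{th-low} gives a large gap for DNNs.

Let $N=n$ be large, and let $\Hyp=\NN(C'N,3)$ for a large absolute constant $C'$.
This space fits any labels on any $N$ distinct points: project the points injectively to a line and interpolate piecewise linearly~\cite{Zhang17}.
So on every $2\varepsilon$-separated data set, the Classifier reaches accuracy $1$ when the Adversary moves first.
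But $\VC(\Hyp)=O(N\log N)$ by Lemma \ref{lm-vcdnn}.
By Theorem \ref{th-low}(1), on some such data set the Classifier cannot guarantee more than $1/2+\eta$ in either of the other two games.
\end{remark}

\section{Conclusion}
\label{sec-conc}

We studied how large a hypothesis space must be for its Stackelberg equilibrium to compete with all classifiers under $\ell_\infty$ attacks.
With enough samples, reaching the optimal adversarial accuracy costs about $n$ parameters per sample at polylogarithmic depth.
This remains true when the competing classifier faces any fixed multiple of the radius below $3$.
From that factor on the cost is at most about $\sqrt n$, and the capacity per sample is $\min\{N,n\}^{\Theta(1/\sigma)}$ in general.
The same bounds hold for mixed strategies.

Three problems remain open.
First, for $k\ge2$ and large $N$, the exponent of $n$ lies between $1/(2k-1)$ and $1/k$, and we do not know its exact value.
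Second, for $k\ge3$ and $N$ much larger than $n$, our bound $\tO(Nn^{1/k})$ uses shared parameters.
We do not know whether it holds for the number of nonzero parameters at logarithmic depth.
Third, all our results concern the adversarial accuracy on the given samples.
It would be useful to know how these small classifiers generalize, and whether adversarial training can find them.

\end{document}
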